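\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A sharp Pythagorean law for the regime shift\\ in diffusion models with independent sources}
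\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein guarantees for diffusion models under weak log-concavity rest on a regime shift: the data $X$ become log-concave once Gaussian noise of a certain variance $\tau(X)$ has been added. For a sum of independent sources, Pr\'ekopa's theorem bounds this variance by the sum of the individual ones. This work determines the optimal bound. If $\tau(X_i)\le\tau_i$ with $\tau_1\ge\dots\ge\tau_n$, then
\[
\tau(X_1+\dots+X_n)\le\max\Big\{\tau_1+\tau_2,\ \sqrt{\tau_1^2+\dots+\tau_n^2}\Big\}.
\]
The inequality holds in every dimension with no further assumption on the sources, and it is the best dimension-free bound for every choice of $\tau_1,\dots,\tau_n$. It is the scalar case of a necessary and sufficient condition for matrix-valued noise. In particular, normalized sums of i.i.d.\ vectors approach log-concavity at the sharp, dimension-free rate $n^{-1/2}$. We also obtain explicit curvature bounds and derive from them a 2-Wasserstein error bound for the probability flow ODE above the new threshold.
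\end{abstract}

\section{Introduction}

Diffusion models generate data by undoing the gradual addition of Gaussian noise \citep{ho,song}. Their deterministic version integrates the probability flow ordinary differential equation (ODE), which is driven by the score of the noised data. The stability of this ODE depends on the shape of the noised density. While that density is log-concave, the suitably rescaled reverse flow does not amplify errors. When it is not, errors can grow exponentially. \citet{kremling} base their convergence analysis on this distinction. They show that a weakly log-concave target undergoes a \emph{regime shift} to log-concavity at an explicit time, and that time governs the constants in their bounds.

How much noise does structured data need before the regime shift occurs? We study this question for superpositions $S=X_1+\dots+X_n$ of independent sources, each of which may be multimodal or discrete. Write $\tau(X)$ for the smallest noise variance that makes $X$ log-concave. Convolution preserves log-concavity \citep{prekopa}, so giving each source its own noise yields the \emph{additive bound}
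\begin{equation}\label{eq:additive}
\tau(X_1+\dots+X_n)\le\tau(X_1)+\dots+\tau(X_n).
\end{equation}
We show that the sources can share the noise, and we determine exactly to what extent. If each source needs one unit of variance, the worst case for $n=1,2,3,\dots$ sources is
\[
1,\quad 2,\quad 2,\quad 2,\quad \sqrt5,\quad \sqrt6,\quad \sqrt7,\quad\dots
\]

\paragraph{Contributions}
Our results are the following.
\begin{enumerate}
\item We find the optimal dimension-free replacement for \eqref{eq:additive} (Theorem~\ref{thm:scalar}). No condition on support, moments or smoothness is imposed, so the result covers all weakly log-concave sources and many others.
\item For matrix-valued drift and diffusion coefficients, we characterize the noise covariances that guarantee a regime shift (Theorem~\ref{thm:matrix}). The classical condition $\sum_iA_i\preceq\Gamma$ is replaced by $\sum_iA_i\otimes A_i\preceq\Gamma\otimes\Gamma$ and a condition on pairs. We also quantify the curvature after the shift (Corollary~\ref{cor:curv}).
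\item We deduce an explicit error bound for the discretized probability flow ODE at noise levels above the new threshold (Theorem~\ref{thm:ode}).
\end{enumerate}

\subsection{Related Work}

\citet{gaozhu} analyze probability flow ODEs in Wasserstein distance for strongly log-concave targets. Building on an invariance result of \citet{conforti}, \citet{gentiloni} treat stochastic samplers under weak log-concavity, and \citet{kremling} treat deterministic ones. The latter name matrix-valued diffusion coefficients as a direction for future work. More recent sampling guarantees under related assumptions are given by \citet{koike} and \citet{stephanovitch}.

That the heat flow makes compactly supported measures log-concave goes back to \citet{leevazquez}; see also \citet{bardet}. \citet{brigati} extend this to log-Lipschitz perturbations of strongly log-concave measures and show that no tail condition is sufficient. These results concern a single law. Convexification by summation is classical for sets \citep{fradelizi}, and it appears in the one-dimensional local Cram\'er theorem of \citet{grunewald}. For sources taking two values, the question amounts to a covariance bound for an Ising model. There the matrix form of \eqref{eq:additive} corresponds to the spectral condition of \citet{bauerschmidt} and \citet{ekz}, and \citet{guo} have recently given a new spectral criterion specific to such spins. For general sources, we know of no earlier improvement on \eqref{eq:additive}.

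Our proof uses the $L^2$ method of \citet{hormander}, as applied to Pr\'ekopa-type inequalities by \citet{bbn} and \citet{cfm}. The idea of passing from conditional spectral inequalities to a global one is present in \citet{oppenheim}, \citet{guillin} and \citet{wang}. The new ingredient is a Poincar\'e inequality for a family of pieces of the noise that need only fit into the noise two at a time.

\paragraph{Paper outline}
Section~\ref{sec:prel} recalls the forward process and the sampler. Section~\ref{sec:shift} defines the regime shift and gives examples. Section~\ref{sec:main} states the results, first for scalar and then for matrix-valued coefficients. Section~\ref{sec:proof} reduces the main result to three propositions, and Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\paragraph{Notation}
For a symmetric matrix $A$, we write $A[v]=v^\top Av$. If $A\succeq0$, then $N_A$ is a centered Gaussian vector with covariance $A$, independent of everything else, and $\gamma_A$ is its law or density. For $r\ge0$ we abbreviate $N_r=N_{rI}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and tensors and the operator norm of matrices, and $\|X\|_{L_2}^2=\E\|X\|^2$. We write $\mathcal L(X)$ for the law of $X$ and $\mathcal W_2$ for the 2-Wasserstein distance. Throughout, $n\ge2$, and for $a\in[0,\infty)^n$ we set
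\[
\|a\|_*=\max\Big\{\max_{i\ne j}(a_i+a_j),\ \Big(\sum_{i=1}^na_i^2\Big)^{1/2}\Big\}.
\]

\section{Preliminaries on score-based generative models}\label{sec:prel}

Consider the forward process
\[
\mathrm dZ_t=-f(t)Z_t\de t+g(t)\de B_t,\qquad Z_0=S,
\]
where $f$ and $g$ are continuous and take values in $\R^{d\times d}$. If $\Phi_t'=-f(t)\Phi_t$ and $\Phi_0=I$, then $Z_t$ has the law of
\begin{equation}\label{eq:forward}
\Phi_t\,(S+N_{\Gamma_t}),\qquad\text{where}\quad\Gamma_t=\int_0^t\Phi_s^{-1}g(s)g(s)^\top\Phi_s^{-\top}\de s.
\end{equation}
Whether $Z_t$ is log-concave therefore depends on $f$ and $g$ only through $\Gamma_t$. For scalar coefficients, $\Gamma_t=r(t)I$ with $r(t)=\int_0^te^{2\int_0^sf}g^2(s)\de s$, and we use the noise variance $r$ as the clock.

Let $p_r$ be the density of $S+N_r$. After rescaling by $\Phi_t$ and setting $\sigma=\sqrt r$, the probability flow ODE for any scalar $f,g$ reads
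\begin{equation}\label{eq:ode}
\frac{\mathrm dx}{\mathrm d\sigma}=-\sigma\nabla\log p_{\sigma^2}(x).
\end{equation}
We discretize it on the grid $\sigma_k=\sigma_0(1+h)^k$, $0\le k\le K$, with the DDIM scheme \citep{ddim} and a score model $\hat s$:
\begin{equation}\label{eq:ddim}
\widehat Z_K\sim\mathcal N(0,\sigma_K^2I),\qquad
\widehat Z_{k-1}=\widehat Z_k+(\sigma_k-\sigma_{k-1})\,\sigma_k\,\hat s(\widehat Z_k,\sigma_k).
\end{equation}
The output $\widehat Z_0$ approximates $p_{\sigma_0^2}$. Here $\sigma_0$ is either an early-stopping level or the size of a Gaussian component that is already present in the target. Table~\ref{tab:summary} previews our bounds on the noise needed for log-concavity.

\begin{table}[ht]
\caption{Noise that suffices to make a sum of independent sources log-concave. Each entry in the last column is optimal among dimension-free statements.}
\label{tab:summary}
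\centering
\vspace*{0.5\baselineskip}
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{c|c|c}
Setting & Additive bound & This work\\ \hline
$\tau(X_i)\le\tau_i$ & $\sum_i\tau_i$ & $\|(\tau_1,\dots,\tau_n)\|_*$\\
Normalized i.i.d.\ sum, $n\ge4$ & $\tau(X_1)$ & $\tau(X_1)/\sqrt n$\\
$X_i+N_{A_i}$ log-concave & $\sum_iA_i\preceq\Gamma$ & $A_i+A_j\preceq\Gamma$, \ $\sum_iA_i\otimes A_i\preceq\Gamma\otimes\Gamma$
\end{tabular}
\end{table}

\section{Regime shift}\label{sec:shift}

We call a random vector log-concave if it has a log-concave density on the affine hull of its support. This property is preserved by affine maps, independent sums and weak limits \citep{prekopa,borell}.

\begin{definition}[Regime shift time]
The regime shift time of a random vector $X$ is
\[
\tau(X)=\inf\{r\ge0: X+N_r\text{ is log-concave}\}\in[0,\infty].
\]
\end{definition}

\noindent By the properties just listed, $X+N_r$ is log-concave if and only if $r\ge\tau(X)$. Moreover, $\tau(cX)=c^2\tau(X)$ for $c\neq0$. If $A\succ0$ and $\rho$ is the density of $X+N_A$, differentiation gives the standard identity
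\begin{equation}\label{eq:hess}
-\nabla^2\log\rho(y)=A^{-1}-A^{-1}\Cov(X\mid X+N_A=y)\,A^{-1}.
\end{equation}
Thus $\rho$ is log-concave exactly when all these conditional covariances are at most $A$. For $a>0$ and $b\ge0$, we say that $X$ is \emph{$(a,b)$-regular} if the density $\rho$ of $X+N_a$ satisfies $-\nabla^2\log\rho\succeq(a+b)^{-1}I$.

\begin{example}[Weakly log-concave sources]\label{ex:weak}
A density $e^{-V}$ is $(\alpha,M)$-weakly log-concave, with $\alpha,M>0$, if
\[
\ip{\nabla V(x)-\nabla V(y)}{x-y}\ge\alpha s^2-2\sqrt M\,s\tanh(\sqrt M\,s/2),\qquad s=\|x-y\|.
\]
By \citet[Proposition~3]{kremling}, adding $N_a$ then produces a density $\rho$ with
\[
-\nabla^2\log\rho\succeq\Big(\frac{\alpha}{1+\alpha a}-\frac{M}{(1+\alpha a)^2}\Big)I.
\]
Hence $\tau(X)\le(M-\alpha)_+/\alpha^2$, and $X$ is $(2M/\alpha^2,\,1/\alpha+2M/\alpha^2)$-regular.
\end{example}

\begin{example}[Discrete sources]\label{ex:cube}
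Suppose that, in some orthonormal basis, $X$ has independent coordinates with values in $[-1,1]$. The coordinates remain independent given $X+N_a$, so the conditional covariance in \eqref{eq:hess} is at most $I$. Hence $\tau(X)\le1$ and $X$ is $(2,2)$-regular. This includes the uniform law on the $2^d$ vertices of a rotated cube, for which $\|X\|=\sqrt d$.
\end{example}

\section{Main result}\label{sec:main}

\subsection{Regime shift for scalar \textit{f} and \textit{g}}

We begin with isotropic noise, where the answer is a single number.

\begin{theorem}[Pythagorean law]\label{thm:scalar}
Let $\tau_1\ge\dots\ge\tau_n\ge0$. If $X_1,\dots,X_n$ are independent random vectors in $\R^d$ with $\tau(X_i)\le\tau_i$, then
\begin{equation}\label{eq:pyth}
\tau(X_1+\dots+X_n)\le\max\Big\{\tau_1+\tau_2,\ \sqrt{\tau_1^2+\dots+\tau_n^2}\Big\}.
\end{equation}
For every $r>0$ smaller than the right-hand side, there are independent random vectors in $\R^{n+1}$ with $\tau(X_i)\le\tau_i$ and $\tau(X_1+\dots+X_n)>r$.
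\end{theorem}

\noindent So the additive bound is optimal for two sources, and it is never optimal once three of the $\tau_i$ are positive.

\subsection{Regime shift for matrix-valued \textit{f} and \textit{g}}

By \eqref{eq:forward}, general coefficients lead to a general noise covariance $\Gamma$. We also allow each source its own covariance $A_i$. To express that a guarantee is dimension-free, we require it to persist when the sources have further coordinates in which no noise is needed or added.

\begin{theorem}[Characterization of shared noise]\label{thm:matrix}
For positive semidefinite $d\times d$ matrices $A_1,\dots,A_n$ and $\Gamma$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item The matrices satisfy
\begin{align}
A_i+A_j&\preceq\Gamma\qquad\text{for all }i\ne j,\label{eq:pair}\\
\sum_{i=1}^nA_i\otimes A_i&\preceq\Gamma\otimes\Gamma.\label{eq:tensor}
\end{align}
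\item For every $m\ge0$ and all independent $X_1,\dots,X_n$ in $\R^d\times\R^m$ such that each $X_i+(N_{A_i},0)$ is log-concave, the vector $X_1+\dots+X_n+(N_\Gamma,0)$ is log-concave.
\end{enumerate}
\end{theorem}

\noindent With $m=0$, the forward process is log-concave at every time at which $\Gamma_t$ satisfies \eqref{eq:pair} and \eqref{eq:tensor}. The additional coordinates give a quantitative version, proved in Appendix~\ref{app:ode}.

\begin{corollary}[Curvature after the regime shift]\label{cor:curv}
Let $X_1,\dots,X_n$ be independent, $A_i\succ0$ and $B_i\succeq0$. Suppose that the density $\rho_i$ of $X_i+N_{A_i}$ satisfies $-\nabla^2\log\rho_i\succeq(A_i+B_i)^{-1}$. Under \eqref{eq:pair} and \eqref{eq:tensor}, the density $\rho$ of $X_1+\dots+X_n+N_\Gamma$ satisfies
\[
-\nabla^2\log\rho\succeq(\Gamma+B_1+\dots+B_n)^{-1}.
\]
\end{corollary}

\noindent Equality holds for Gaussian sources with covariances $B_i$.

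\subsection{Comparison to the additive bound}

Three consequences show what is gained over \eqref{eq:additive}.
\begin{enumerate}
\item \textit{Normalized sums.} For i.i.d.\ sources and $n\ge4$,
\begin{equation}\label{eq:clt}
\tau\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\le\frac{\tau(X_1)}{\sqrt n}.
\end{equation}
No relation between $n$ and $d$ is required, and the factor $1/\sqrt n$ is optimal for every $n\ge4$ (Remark~\ref{rem:iid}). The additive bound gives no decay.

\item \textit{Gaussian mixtures.} Let each source be a mixture of Gaussians with covariance $\sigma^2I$ whose mixing law has regime shift time at most $\tau_0$. The sum carries Gaussian noise of variance $n\sigma^2$. It is therefore log-concave, with no further noise, as soon as $n\ge\max\{4,\tau_0^2/\sigma^4\}$. The additive bound applies only if $\sigma^2\ge\tau_0$, in which case every source is already log-concave.

\item \textit{Linear mixing models.} Let $S=\sum_iw_iv_i$ with unit vectors $v_i$ and independent scalars $w_i$ satisfying $\tau(w_i)\le1$. Let $J$ be the Gram matrix of the $v_i$ and $J\circ J$ its entrywise square. Theorem~\ref{thm:matrix} with $A_i=v_iv_i^\top$ gives
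\[
\tau(S)\le\max\{2,\|J\circ J\|^{1/2}\}\le\max\{2,\|J\|^{1/2}\},
\]
whereas the condition $\sum_iA_i\preceq\Gamma$ gives $\tau(S)\le\|J\|$.
\end{enumerate}

\subsection{Error bound and choice of hyperparameters}

We now return to the sampler \eqref{eq:ddim}.

\begin{assumption}[Independent sources]\label{ass:sources}
We have $S=X_1+\dots+X_n$, where the $X_i$ are independent and $X_i$ is $(a_i,b_i)$-regular.
\end{assumption}

\begin{assumption}[Score-matching error]\label{ass:score}
For $1\le k\le K$,
\[
\sigma_k\big\|\hat s(\widehat Z_k,\sigma_k)-\nabla\log p_{\sigma_k^2}(\widehat Z_k)\big\|_{L_2}\le\mathcal E.
\]
\end{assumption}

\noindent Assumption~\ref{ass:sources} allows any combination of the sources in Examples~\ref{ex:weak} and~\ref{ex:cube}. Assumption~\ref{ass:score} measures the error along the sampler, as do \citet{gaozhu} and \citet{kremling}, here on the scale of the predicted noise.

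\begin{theorem}[Error bound for the probability flow ODE]\label{thm:ode}
Under Assumptions~\ref{ass:sources} and~\ref{ass:score}, let $\sigma_0^2\ge2\|a\|_*$, $T=Kh$ and $D=(\sigma_0^2+\sum_ib_i)^{1/2}$. Then
\[
\mathcal W_2\big(\mathcal L(\widehat Z_0),p_{\sigma_0^2}\big)\le D\Big(\underbrace{\|S\|_{L_2}/\sigma_K}_{\textup{Initialization}}+\underbrace{4Th\sqrt d}_{\textup{Discretization}}+\underbrace{T\mathcal E}_{\textup{Score matching}}\Big).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:ode}. For an error of order $\eps D$ with $\eps\le1$, one can take $T$ of order $\log(2+\|S\|_{L_2}/(\eps\sigma_0))$, $h$ of order $\eps/(T\sqrt d)$ and $\mathcal E$ of order $\eps/T$. These are the choices known from the strongly log-concave case. What is new is the range in which they are valid: for comparable sources, $\sigma_0^2$ needs to be of order $\sqrt n$ rather than $n$. The theorem makes no statement about smaller noise levels.

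\section{Proof of the main result}\label{sec:proof}

We first work in a normalized setting, to which the general case will be reduced. Let $A_0,A_1,\dots,A_n\succ0$ satisfy
\begin{equation}\label{eq:normal}
A_i+A_j\prec I\quad(i\ne j),\qquad\sum_{i=0}^nA_i\otimes A_i\preceq I\otimes I.
\end{equation}
The index $0$ belongs to no source. It will be used to read off the Hessian at the end.

Let $W$ be any random vector in $\R^d$, and let $q_C$ be the density of $W+N_C$. For $i\ne j$, split $N_I$ into independent centered Gaussian pieces $\xi_i$, $\xi_j$ and a remainder, with covariances $A_i$, $A_j$ and $I-A_i-A_j$. Given $W+N_I=y$, the pair $(\xi_i,\xi_j)$ has density
\begin{equation}\label{eq:pairlaw}
(u,v)\mapsto\frac{\gamma_{A_i}(u)\,\gamma_{A_j}(v)\,q_{I-A_i-A_j}(y-u-v)}{q_I(y)}.
\end{equation}
Its first marginal, $\gamma_{A_i}(u)q_{I-A_i}(y-u)/q_I(y)$, does not depend on $j$. These laws have moments of all orders, because each $q_C$ is bounded. We never use a joint law for more than two pieces.

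For $\mathcal J\subseteq\{0,\dots,n\}$ and a family $\phi=(\phi_i)_{i\in\mathcal J}$ of smooth functions with bounded gradients, define
\begin{equation}\label{eq:deficit}
\D_{W,y}(\phi)=\sum_{i\in\mathcal J}\Big(\E\,A_i[\nabla\phi_i(\xi_i)]-\Var\phi_i(\xi_i)\Big)-\sum_{\substack{i,j\in\mathcal J\\i\ne j}}\Cov\big(\phi_i(\xi_i),\phi_j(\xi_j)\big).
\end{equation}
Each term is computed under the corresponding law above, and the last sum runs over ordered pairs. If all pieces fitted into the noise at once, this would be the deficit in a Poincar\'e inequality for $\sum_i\phi_i(\xi_i)$. We call $W$ \emph{$\mathcal J$-admissible} if $\D_{W,y}(\phi)\ge0$ for all $y$ and all such $\phi$.

The first two propositions are proved in Appendix~\ref{app:suff} and the third in Appendix~\ref{app:nec}.

\begin{proposition}[Pure noise]\label{prop:gauss}
Under \eqref{eq:normal}, the vector $W=0$ is $\{0,\dots,n\}$-admissible.
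\end{proposition}

\noindent This is where the squares in \eqref{eq:pyth} come from. Conditioning makes the pieces negatively correlated, so linear test functions impose no constraint. The first constraint comes from quadratic ones. The next result says that one piece can be exchanged for one source, with no increase in the total noise.

\begin{proposition}[Adding a source]\label{prop:add}
Under \eqref{eq:normal}, let $k\notin\mathcal J$ and let $W$ be $(\mathcal J\cup\{k\})$-admissible. If $X$ is independent of $W$ and $X+N_{A_k}$ is log-concave, then $W+X$ is $\mathcal J$-admissible.
\end{proposition}

\begin{proposition}[Necessity]\label{prop:nec}
If statement (ii) of Theorem~\ref{thm:matrix} holds for $m=n$, then \eqref{eq:pair} and \eqref{eq:tensor} hold.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
By Proposition~\ref{prop:nec}, it remains to show that (i) implies (ii). Padding all matrices with zeros preserves (i), so we may take $m=0$.

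Replace $\Gamma$ by $\Gamma+\eps I$, which makes \eqref{eq:pair} and \eqref{eq:tensor} strict. Then replace each $A_i$ by $A_i+\eta I$ and put $A_0=\eta I$. The vectors $X_i+N_{A_i}$ remain log-concave. For small $\eta>0$, both strict inequalities still hold with the index $0$ included. After a linear change of variables, we have $\Gamma=I$ and \eqref{eq:normal}.

Start from Proposition~\ref{prop:gauss} and apply Proposition~\ref{prop:add} with $X=X_k$ for $k=n,\dots,1$. This shows that $S=X_1+\dots+X_n$ is $\{0\}$-admissible. Choosing $\phi_0$ linear gives
\[
\Cov(\xi_0\mid S+N_I=y)\preceq A_0\qquad\text{for all }y.
\]
This matrix is also the conditional covariance of $S+N_I-\xi_0$. By \eqref{eq:hess} with $A=A_0$, the vector $S+N_I$ is log-concave. Undoing the change of variables and letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
For $A_i=\tau_iI$ and $\Gamma=rI$, statement (i) says that $r$ is at least the right-hand side of \eqref{eq:pyth}. This proves the inequality.

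Now let $r$ be smaller. Proposition~\ref{prop:nec} with $d=1$ provides independent $X_i$ in $\R\times\R^n$ such that each $X_i+(N_{\tau_i},0)$ is log-concave but $\sum_iX_i+(N_r,0)$ is not. Obtain $X_i^\ell$ by multiplying the last $n$ coordinates of $X_i$ by $\ell>0$. Linear maps and additional noise preserve log-concavity, so $\tau(X_i^\ell)\le\tau_i$. Suppose that $\tau(\sum_iX_i^\ell)\le r$ for all $\ell$. Undoing the dilation and letting $\ell\to\infty$ would show that $\sum_iX_i+(N_r,0)$ is log-concave, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how the regime shift behaves under independent sums. In the worst case the noise variances combine like the sides of a right triangle, unless the two largest dominate. The same principle gives an exact criterion for matrix-valued noise, and it widens the range of noise levels at which the probability flow ODE is known to be contractive.

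Several questions remain. Our extremal examples use a dimension that grows with $n$, and the optimal bound in a fixed dimension is not determined here. Optimality also refers to all sources with given regime shift times, so particular subclasses may admit smaller bounds. Finally, it would be useful to allow weakly dependent sources, and to exploit independence at noise levels below the regime shift.

\appendix
\section*{Appendix}

There are three parts:
\begin{itemize}
\item Appendix~\ref{app:suff} proves Propositions~\ref{prop:gauss} and~\ref{prop:add}.
\item Appendix~\ref{app:nec} constructs the examples behind Proposition~\ref{prop:nec} and the optimality of \eqref{eq:clt}.
\item Appendix~\ref{app:ode} proves Corollary~\ref{cor:curv} and Theorem~\ref{thm:ode}.
\end{itemize}

\section{Propagation of admissibility}\label{app:suff}

\subsection{Proof of Proposition~\ref{prop:gauss}}

We need a norm comparison. Its proof is a trace argument of a kind familiar from operator space theory; compare \citet{pisier}.

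\begin{lemma}\label{lem:trace}
For $0\le i,j\le n$, let $M_{ij}\in\R^{d\times d}$ and $E_{ij}\in\R^{e\times e}$ satisfy $M_{ji}=M_{ij}^\top$, $E_{ji}=E_{ij}^\top$ and $\|E_{ij}\|\le1$. Then the block matrices
\[
\mathbf T=(M_{ij}\otimes M_{ij}\otimes E_{ij})_{i,j},\qquad\mathbf T_0=(M_{ij}\otimes M_{ij})_{i,j}
\]
satisfy $\|\mathbf T\|\le\|\mathbf T_0\|$.
\end{lemma}

\begin{proof}
Both matrices are symmetric. For even $\ell$,
\[
\tr\mathbf T^\ell=\sum_{i_1,\dots,i_\ell}\big(\tr(M_{i_1i_2}\cdots M_{i_\ell i_1})\big)^2\,\tr(E_{i_1i_2}\cdots E_{i_\ell i_1})\le e\,\tr\mathbf T_0^\ell,
\]
since each trace of a product of the $E_{ij}$ is at most their size $e$. Take $\ell$-th roots and let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For $W=0$, the law \eqref{eq:pairlaw} is Gaussian. The piece $\xi_i$ has mean $A_iy$ and covariance $A_i-A_i^2$, and the cross-covariance of $\xi_i$ and $\xi_j$ is $-A_iA_j$. Write $\xi_i=A_iy+(A_i-A_i^2)^{1/2}G_i$ with $G_i$ standard Gaussian, and set
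\[
R_i=A_i(I-A_i)^{-1},\qquad Q_{ij}=R_i^{1/2}R_j^{1/2}.
\]
For $i\ne j$ we have $\E\,G_iG_j^\top=-Q_{ij}$, and hence $\|Q_{ij}\|\le1$ by the Cauchy--Schwarz inequality. Defining $\tilde\phi_i$ by $\tilde\phi_i(G_i)=\phi_i(\xi_i)$, we get
\[
A_i[\nabla\phi_i(\xi_i)]=(I+R_i)[\nabla\tilde\phi_i(G_i)].
\]

Let the symmetric $k$-tensor $h_{i,k}$ be the $k$-th Hermite coefficient of $\tilde\phi_i$. We normalize it so that, for polynomials, $h_{i,k}=\E\nabla^k\tilde\phi_i(G_i)/\sqrt{k!}$. Write $R_i^{(l)}$ for $R_i$ acting on the $l$-th factor of a tensor. Orthogonality of the Hermite polynomials and Mehler's formula give
\begin{align*}
\Var\phi_i(\xi_i)&=\sum_{k\ge1}\|h_{i,k}\|^2,\\
\E\,A_i[\nabla\phi_i(\xi_i)]&=\sum_{k\ge1}k\,\ip{h_{i,k}}{(I+R_i^{(1)})h_{i,k}},\\
\Cov(\phi_i(\xi_i),\phi_j(\xi_j))&=\sum_{k\ge1}\ip{h_{i,k}}{(-Q_{ij})^{\otimes k}h_{j,k}}.
\end{align*}
The series converge absolutely because the gradients are bounded. Thus $\D_{0,y}(\phi)=\sum_{k\ge1}\D_k$, where, abbreviating $h_i=h_{i,k}$,
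\[
\D_k=\sum_i\Big((k-1)\|h_i\|^2+k\ip{h_i}{R_i^{(1)}h_i}\Big)-\sum_{i\ne j}\ip{h_i}{(-Q_{ij})^{\otimes k}h_j}.
\]
For $k=1$ this equals $\|\sum_iR_i^{1/2}h_i\|^2\ge0$.

For $k\ge2$, apply Lemma~\ref{lem:trace} with
\[
M_{ij}=A_i^{1/2}A_j^{1/2},\qquad E_{ii}=I^{\otimes(k-2)},\qquad E_{ij}=(-Q_{ij})^{\otimes(k-2)}\quad(i\ne j).
\]
Let $\mathbf V$ be the block row with entries $A_i^{1/2}\otimes A_i^{1/2}$. Then $\mathbf T_0=\mathbf V^\top\mathbf V$ and $\mathbf V\mathbf V^\top=\sum_iA_i\otimes A_i$, so \eqref{eq:normal} yields $\|\mathbf T\|\le1$. Evaluate the quadratic form of $\mathbf T$ at the vector with blocks $(I+R_i^{(1)})^{1/2}(I+R_i^{(2)})^{1/2}h_i$. Since $A_i^{1/2}(I+R_i)^{1/2}=R_i^{1/2}$, the result is
\[
\sum_i\ip{h_i}{R_i^{(1)}R_i^{(2)}h_i}+\sum_{i\ne j}\ip{h_i}{(-Q_{ij})^{\otimes k}h_j}\le\sum_i\ip{h_i}{(I+R_i^{(1)})(I+R_i^{(2)})h_i}.
\]
Cancel the first sum and use the symmetry of $h_i$ to obtain
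\[
\sum_{i\ne j}\ip{h_i}{(-Q_{ij})^{\otimes k}h_j}\le\sum_i\Big(\|h_i\|^2+2\ip{h_i}{R_i^{(1)}h_i}\Big).
\]
Therefore $\D_k\ge(k-2)\sum_i\ip{h_i}{(I+R_i^{(1)})h_i}\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:add}}

The hypothesis on the source is used only in the following lemma. The weight $w$ in it need not be log-concave.

\begin{lemma}\label{lem:global}
Let $A\succ0$ and let $\mu$ be a probability measure such that $\mu*\gamma_A$ is log-concave. Let $w$ be smooth, positive and bounded, and let $(X,Y)$ have law proportional to
\[
\mu(\mathrm dx)\,\gamma_A(v-x)\,w(v)\de v.
\]
Write $\E_x$ and $\Var_x$ for conditioning on $X=x$. Suppose that $F(Y)$ is square integrable, that $c(X)$ is integrable, and that
\begin{equation}\label{eq:local}
\Var_x\big(F(Y)+u(Y)\big)\le\E_x\,A[\nabla u(Y)]+c(x)
\end{equation}
for all $x$ and all $u\in C_c^\infty(\R^d)$. Then $\Var F(Y)\le\E\,c(X)$.
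\end{lemma}

\begin{proof}
Let $\pi$ be the density of $Y$ and $\pi_x$ its conditional density given $X=x$. Both are smooth and positive. Define
\[
Lu=\pi^{-1}\operatorname{div}(\pi A\nabla u),\qquad L_xu=\pi_x^{-1}\operatorname{div}(\pi_xA\nabla u).
\]
We have $\pi\propto w\cdot(\mu*\gamma_A)$ and $\pi_x\propto w\cdot\gamma_A(\cdot-x)$. Differentiating the logarithms gives
\[
L_xu(v)=Lu(v)+\ip{x-\E[X\mid Y=v]}{\nabla u(v)}.
\]
The law of $X$ given $Y$ does not involve $w$, so $\Cov(X\mid Y)\preceq A$ by \eqref{eq:hess}. With all functions evaluated at $Y$, it follows that
\begin{equation}\label{eq:compare}
\E[F\,L_Xu]=\E[F\,Lu],\qquad\E(L_Xu)^2\le\E(Lu)^2+\E\,A[\nabla u].
\end{equation}
Integration by parts gives $\E_xL_xu=0$ and $\E_x[u\,L_xu]=-\E_xA[\nabla u]$. Hence, by \eqref{eq:local},
\begin{align*}
0&\le\Var_x(F+u+L_xu)\\
&=\Var_x(F+u)+2\E_x[F\,L_xu]-2\E_xA[\nabla u]+\E_x(L_xu)^2\\
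&\le c(x)+2\E_x[F\,L_xu]-\E_xA[\nabla u]+\E_x(L_xu)^2.
\end{align*}
Averaging over $x$ and using \eqref{eq:compare}, we find
\begin{equation}\label{eq:dual}
0\le\E\,c(X)+2\E[F\,Lu]+\E(Lu)^2.
\end{equation}

The functions $Lu$ with $u\in C_c^\infty$ are dense among the centered functions in $L^2(\pi)$. We recall the argument from \citet{cfm}. If $\psi\in L^2(\pi)$ is orthogonal to all of them, then $\psi$ is smooth and $L\psi=0$ by elliptic regularity. For $\chi\in C_c^\infty$, integration by parts gives $\E\,A[\nabla(\chi\psi)]=\E[\psi^2A[\nabla\chi]]$. Taking cutoffs that equal one on growing balls and whose gradients tend to zero uniformly shows that $\psi$ is constant.

We may thus let $Lu\to-(F-\E F)$ in \eqref{eq:dual}, which gives $0\le\E\,c(X)-\Var F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
Fix $y$ and $\phi=(\phi_i)_{i\in\mathcal J}$. Let $\mu$ be the law of $X$, and let $q_C$ still denote the density of $W+N_C$. Throughout the proof we condition on $W+X+N_I=y$, so that $X$ has law proportional to $q_I(y-x)\mu(\mathrm dx)$.

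Given also $X=x$, each pair of pieces has the law \eqref{eq:pairlaw} for $W$ at the point $y-x$. Apply the law of total covariance to each term of \eqref{eq:deficit}. The law of $X$ is the same in all terms, so
\begin{equation}\label{eq:total}
\D_{W+X,y}(\phi)=\E\,\D_{W,y-X}(\phi)-\Var\bar\phi(X),\qquad\bar\phi(x)=\sum_{i\in\mathcal J}\E_x\phi_i(\xi_i).
\end{equation}

Set $Y=X+\xi_k$. The pair $(X,Y)$ has the law in Lemma~\ref{lem:global} with $A=A_k$ and $w(v)=q_{I-A_k}(y-v)$. For $i\in\mathcal J$, the conditional density of $\xi_i$ given $X=x$ and $Y=v$ is
\[
z\mapsto\frac{\gamma_{A_i}(z)\,q_{I-A_i-A_k}(y-v-z)}{q_{I-A_k}(y-v)},
\]
which does not depend on $x$. Let $F(v)$ be the sum over $i\in\mathcal J$ of the integrals of $\phi_i$ against these densities. Then $F(Y)$ is square integrable by Jensen's inequality, and for $u\in C_c^\infty$,
\[
\E_xF(Y)=\bar\phi(x),\qquad\Cov_x\big(F(Y),u(Y)\big)=\sum_{i\in\mathcal J}\Cov_x\big(\phi_i(\xi_i),u(x+\xi_k)\big).
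\]
Extend the family $\phi$ by $\phi_k=u(x+\cdot)$. The admissibility of $W$ at the point $y-x$ gives
\[
0\le\D_{W,y-x}(\phi)+\E_xA_k[\nabla u(Y)]-\Var_xu(Y)-2\Cov_x\big(F(Y),u(Y)\big).
\]
This is \eqref{eq:local} with the integrable function $c(x)=\D_{W,y-x}(\phi)+\Var_xF(Y)$. Lemma~\ref{lem:global} now yields
\[
\Var\bar\phi(X)=\Var F(Y)-\E\Var_XF(Y)\le\E\,\D_{W,y-X}(\phi).
\]
By \eqref{eq:total}, $\D_{W+X,y}(\phi)\ge0$.
\end{proof}

\section{Optimality of the conditions}\label{app:nec}

In both constructions below, the $i$-th source has the form $X_i=(X_i',z_ie_i)\in\R^d\times\R^n$. Here $e_i$ is the $i$-th basis vector and $z_i$ is a random scalar in a short interval $[-\eps,\eps]$.

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
\textit{Step 1: the tensor condition.}
Fix $\delta>0$ and a symmetric matrix $P$. Put
\[
C_i=A_i+\delta I,\qquad\Lambda=\Gamma+n\delta I,\qquad P_i=C_iPC_i.
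\]
Choose $\eps$ so that $\delta I+zP_i\succ0$ for $|z|\le\eps$. Let $z_i$ have density proportional to $\det(C_i+zP_i)^{1/2}$ on $[-\eps,\eps]$. Given $z_i$, let $X_i'\sim\mathcal N(0,\delta I+z_iP_i)$. The density of $(X_i'+N_{A_i},z_i)$ is proportional to
\[
\exp\big(-\tfrac12(C_i+zP_i)^{-1}[y]\big),\qquad|z|\le\eps.
\]
It is log-concave, because $(C_i+zP_i)^{-1}[y]=\sup_v\{2\ip vy-(C_i+zP_i)[v]\}$ is a supremum of affine functions of $(y,z)$.

By assumption, $\sum_iX_i+(N_\Gamma,0)$ is log-concave. At $y=0$ and $z_1=\dots=z_n=z$, its density is proportional to
\[
\det\Big(\Lambda+z\sum_iP_i\Big)^{-1/2}\prod_i\det(C_i+zP_i)^{1/2}.
\]
The second derivative of the logarithm at $z=0$ is nonpositive, which means that
\[
\tr\Big(\big(\Lambda^{-1}\textstyle\sum_iP_i\big)^2\Big)\le\displaystyle\sum_i\tr\big((C_i^{-1}P_i)^2\big)=\sum_i\tr(PC_iPC_i)=:s.
\]
Since $s=\tr(P\sum_iP_i)$, the Cauchy--Schwarz inequality gives $s^2\le\tr(P\Lambda P\Lambda)\,s$. Hence $\sum_iC_i\otimes C_i\preceq\Lambda\otimes\Lambda$ on symmetric tensors.

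To pass to all tensors, change variables so that $\Lambda=I$, and write an arbitrary tensor in its singular value decomposition $\sum_ks_ku_k\otimes v_k$. The quadratic form of $C_i\otimes C_i$ at this tensor is
\[
\sum_{k,l}s_ks_l\ip{u_k}{C_iu_l}\ip{v_k}{C_iv_l}.
\]
This is at most the average of its values at $\sum_ks_ku_k\otimes u_k$ and $\sum_ks_kv_k\otimes v_k$, which are symmetric and have the same norm. Letting $\delta\to0$ in the original variables proves \eqref{eq:tensor}. Testing \eqref{eq:tensor} on $v\otimes v$ also shows that $A_i\preceq\Gamma$.

\medskip\noindent
\textit{Step 2: the pair condition.}
Suppose that $(A_1+A_2-\Gamma)[v]>0$ for some $v$, and let $\omega$ be a large multiple of $v$. Set $X_i=0$ for $i\ge3$. For $i=1,2$, now put $C_i=A_i+I$ and $\Lambda=\Gamma+2I$, and define
\[
\psi(y)=\cos\ip\omega y,\qquad\chi_i=\psi^2-C_i[\nabla\psi]-1,\qquad
\rho_i(y,z)=\gamma_{C_i}(y)\Big(1+z\psi(y)+\frac{z^2}2\chi_i(y)\Big).
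\]
At $z=0$, the Hessian of $-\log\rho_i$ is
\[
\begin{pmatrix}C_i^{-1}&-\nabla\psi\\-\nabla\psi^\top&C_i[\nabla\psi]+1\end{pmatrix}.
\]
It is positive definite, since its Schur complement equals $1$. For all small $z$, the Hessian depends on $y$ only through $\ip\omega y$ modulo $2\pi$. By compactness, $\rho_i$ is positive and log-concave on $\R^d\times[-\eps,\eps]$ for some $\eps=\eps(\omega)>0$.

Comparing Fourier transforms shows that, for any frequency $\omega'$, the function $\gamma_{C_i}\cos\ip{\omega'}\cdot$ is a constant multiple of $\gamma_{A_i}*(\gamma_I\cos\ip{C_i\omega'}\cdot)$. Moreover,
\begin{equation}\label{eq:chi}
\chi_i(y)=\frac{1+\cos\ip{2\omega}y}2-C_i[\omega]\,\frac{1-\cos\ip{2\omega}y}2-1.
\end{equation}
Hence $\rho_i(\cdot,z)=\gamma_{A_i}*\mu_i(\cdot,z)$, where $\mu_i(x,z)=\gamma_I(x)(1+O(z))$ uniformly in $x$. After decreasing $\eps$, the function $\mu_i$ is positive. Let $(X_i',z_i)$ have density proportional to $\mu_i$ on $\R^d\times[-\eps,\eps]$. Then $X_i+(N_{A_i},0)$ is log-concave.

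At $y=0$ and $z_1=z_2=z$, the density of $X_1+X_2+(N_\Gamma,0)$ is proportional to
\[
\Theta(z)=\frac{\big(\mu_1(\cdot,z)*\mu_2(\cdot,z)*\gamma_\Gamma\big)(0)}{\gamma_\Lambda(0)}.
\]
Expand $\rho_1/\gamma_{C_1}$ and $\rho_2/\gamma_{C_2}$ in complex exponentials. A pair of frequencies $\omega_1,\omega_2$ contributes to the convolution a function with Fourier transform
\[
\zeta\mapsto\exp\big(-\tfrac12C_1[\zeta+\omega_1]-\tfrac12C_2[\zeta+\omega_2]-\tfrac12(\Gamma-A_1-A_2)[\zeta]\big).
\]
The quadratic part of the exponent is $-\frac12\Lambda[\zeta]$. By Fourier inversion, the contribution to $\Theta$ is the product of the two coefficients and
\[
\kappa(\omega_1,\omega_2)=\exp\big(\tfrac12\Lambda^{-1}[C_1\omega_1+C_2\omega_2]-\tfrac12C_1[\omega_1]-\tfrac12C_2[\omega_2]\big).
\]
By Step 1 we have $C_i\preceq\Lambda$, so $0<\kappa\le1$ whenever one of the frequencies is zero. Together with \eqref{eq:chi}, this gives
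\[
\Theta(0)=1,\qquad0<\Theta'(0)\le2,\qquad\Theta''(0)\ge\kappa(\omega,\omega)-(C_1+C_2)[\omega]-2.
\]
The inequality $\Lambda^{-1}[x]\ge2\ip x\omega-\Lambda[\omega]$, with $x=(C_1+C_2)\omega$, bounds $\kappa(\omega,\omega)$ from below. We obtain
\[
(\log\Theta)''(0)\ge\exp\big(\tfrac12(A_1+A_2-\Gamma)[\omega]\big)-(C_1+C_2)[\omega]-6.
\]
This is positive when $\omega$ is a large enough multiple of $v$, contradicting log-concavity. The same argument applies to every pair of indices, so \eqref{eq:pair} holds.
\end{proof}

\begin{remark}[Identically distributed sources]\label{rem:iid}
For every $0<r<\sqrt n$, there are i.i.d.\ sources in some dimension with $\tau(X_i)\le1$ and $\tau(X_1+\dots+X_n)>r$.
\end{remark}

\begin{proof}
Choose $\delta>0$ with $r+n\delta<\sqrt n(1+\delta)$. Let $X_i=(X_i',z_i)\in\R^k\times\R$, where $z_i$ has density proportional to $(1+\delta+z)^{k/2}$ on $[-\delta/2,\delta/2]$ and, given $z_i$, $X_i'\sim\mathcal N(0,(\delta+z_i)I)$. As in Step 1, $X_i+(N_1,0)$ is log-concave. At $(0,z)$, the density of $\sum_iX_i+(N_r,0)$ is proportional to
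\[
(r+n\delta+z)^{-k/2}\int_{\substack{z_1+\dots+z_n=z\\|z_i|\le\delta/2}}\ \prod_i(1+\delta+z_i)^{k/2}.
\]
For $|z|<n\delta/2$, the integrand is largest at $z_i=z/n$. As $k\to\infty$, the logarithm of the display, multiplied by $2/k$, therefore converges to
\[
n\log(1+\delta+z/n)-\log(r+n\delta+z).
\]
The second derivative of this function at $0$ is $(r+n\delta)^{-2}-n^{-1}(1+\delta)^{-2}>0$. Pointwise limits of concave functions are concave, so log-concavity fails for large $k$. Now dilate the last coordinate as in the proof of Theorem~\ref{thm:scalar}.
\end{proof}

\section{Curvature and the error bound}\label{app:ode}

We use the following form of the inequality of \citet{brascamp}. If a density $\rho$ satisfies $-\nabla^2\log\rho\succeq C^{-1}$ with $C\succ0$, then $\Var_\rho u\le\E_\rho\,C[\nabla u]$. In particular, its covariance is at most $C$.

\begin{proof}[Proof of Corollary~\ref{cor:curv}]
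Let $\mu$ be a probability measure, $A\succ0$ and $B\succeq0$. Completing the square gives
\begin{equation}\label{eq:lift}
\int\gamma_A(y-x)\,e^{\ip\lambda x-B[\lambda]/2}\mu(\mathrm dx)=(\mu*\gamma_A)(v)\,e^{\ip\lambda v-(A+B)[\lambda]/2},\qquad v=y+A\lambda.
\end{equation}
By the Schur complement criterion, this function is log-concave in $(y,\lambda)$ if and only if $-\nabla^2\log(\mu*\gamma_A)\succeq(A+B)^{-1}$.

Let $\mu_i$ be the law of $X_i$, and put $B_i'=B_i+\eps I$. Every exponential tilt of $\rho_i$ has covariance at most $A_i+B_i$. Thus $\log\E e^{\ip\lambda{X_i}}$ has Hessian at most $B_i$, and the measure
\[
e^{\ip{\lambda_i}x-B_i'[\lambda_i]/2}\,\mu_i(\mathrm dx)\de\lambda_i
\]
is finite. Normalize it, and regard it as a law on $\R^d\times(\R^d)^n$ with $\lambda_i$ in the $i$-th additional block and zeros in the other blocks. By \eqref{eq:lift}, adding $(N_{A_i},0)$ makes this law log-concave. Theorem~\ref{thm:matrix} then shows that the continuous function
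\[
(y,\lambda_1,\dots,\lambda_n)\mapsto\int\gamma_\Gamma\Big(y-\sum_ix_i\Big)\prod_ie^{\ip{\lambda_i}{x_i}-B_i'[\lambda_i]/2}\mu_i(\mathrm dx_i)
\]
is log-concave. Its restriction to $\lambda_1=\dots=\lambda_n$ is \eqref{eq:lift} with $\mu=\mu_1*\dots*\mu_n$, $A=\Gamma$ and $B=\sum_iB_i'$. Hence $-\nabla^2\log\rho\succeq(\Gamma+\sum_iB_i')^{-1}$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
We use a contraction argument as in \citet{gaozhu}. Write $U_r=-\log p_r$, $\bar b=\sum_ib_i$ and $D_k=(\sigma_k^2+\bar b)^{1/2}$. By Corollary~\ref{cor:curv} and \eqref{eq:hess},
\begin{equation}\label{eq:twosided}
(r+\bar b)^{-1}I\preceq\nabla^2U_r\preceq r^{-1}I\qquad\text{for }r\ge\|a\|_*.
\end{equation}
The step with the exact score is $\Psi_k(x)=x-(\sigma_k-\sigma_{k-1})\sigma_k\nabla U_{\sigma_k^2}(x)$. By \eqref{eq:twosided}, its Jacobian is positive semidefinite with norm at most
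\[
\frac{\sigma_k\sigma_{k-1}+\bar b}{\sigma_k^2+\bar b}\le\frac{D_{k-1}}{D_k}.
\]

Let $x(\sigma)$ solve \eqref{eq:ode} with $x(\sigma_K)=S+\widehat Z_K$, where $S$ is independent of $\widehat Z_K$. Then $x(\sigma)$ has density $p_{\sigma^2}$ for $\sigma_0\le\sigma\le\sigma_K$. The heat equation reads $\partial_rU_r=\frac12(\Delta U_r-\|\nabla U_r\|^2)$, and so
\[
x''(\sigma)=(I-r\nabla^2U_r)\nabla U_r+r\nabla\Delta U_r,\qquad r=\sigma^2,
\]
with the right-hand side evaluated at $x(\sigma)$. Since $\nabla U_r(y)=\E[N_r\mid S+N_r=y]/r$, the first term has $L_2$-norm at most $\sqrt{d/r}$.

For the second term, set $\theta=r/2\ge\|a\|_*$. Let $Y$ have density proportional to $p_\theta(v)\gamma_{\theta I}(y-v)$. By \eqref{eq:twosided}, the Brascamp--Lieb inequality applies to $Y$ with $C=\theta I$. It gives $\Cov Y\preceq\theta I$ and $\Var\|Y-\E Y\|^2\le4\theta^2d$. Differentiating the trace of \eqref{eq:hess}, we get
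\[
\|\nabla\Delta U_r(y)\|=\theta^{-3}\big\|\Cov\big(\|Y-\E Y\|^2,Y\big)\big\|\le2\sqrt d\,\theta^{-3/2}.
\]
Altogether $\|x''(\sigma)\|_{L_2}\le(1+2^{5/2})\sqrt d/\sigma$. As $\sigma_k-\sigma_{k-1}=h\sigma_{k-1}$, Taylor's formula yields
\[
\big\|x(\sigma_{k-1})-\Psi_k(x(\sigma_k))\big\|_{L_2}\le4h^2\sqrt d\,\sigma_{k-1}.
\]

By Assumption~\ref{ass:score}, $\|\widehat Z_{k-1}-\Psi_k(\widehat Z_k)\|_{L_2}\le h\sigma_{k-1}\mathcal E$. Since $\sigma_{k-1}\le D_{k-1}$, the errors $\epsilon_k=\|x(\sigma_k)-\widehat Z_k\|_{L_2}$ satisfy
\[
\frac{\epsilon_{k-1}}{D_{k-1}}\le\frac{\epsilon_k}{D_k}+4h^2\sqrt d+h\mathcal E.
\]
Sum over $k$, and use $\epsilon_K=\|S\|_{L_2}$, $D_K\ge\sigma_K$ and $D_0=D$.
\end{proof}

\end{document}
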